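# LOCAL MINIMIZERS IN QUADRATIC MATRIX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck proved that a feasible quadratic matrix program in an $n\times r$ variable with at most $r$ constraints has no duality gap, provided that some Lagrangian is strictly convex. Under the same hypothesis, we study how much of this hidden convexity survives in the original variables. With $r$ constraints, every sublevel set has at most two connected components, for all $n$ and $r$. With fewer constraints the sublevel sets are connected, while with $r+1$ constraints and $r$ of order $n^2$ they can have exponentially many components in $n$. If there are $r$ constraints and the Hessians are simultaneously diagonalizable, then there are at most $n$ local nonglobal minimizers. This bound is attained for every $n$ and every $r\ge2$, even with ellipsoidal constraints. Without diagonalizability, we construct examples with $2n-1$ such minimizers whenever $r\ge n+1$.

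**Key words.** quadratic matrix programming, hidden convexity, local nonglobal minimizers, sublevel sets

**AMS subject classifications.** 90C20, 90C26, 90C46

## 1. Introduction.

Consider the quadratic matrix programming problem of order $r$,

$$
\text{(QMP)}\qquad \min\{f_0(X):\ f_i(X)\le0,\ i\in\mathcal I,\ \ f_j(X)=0,\ j\in\mathcal E,\ \ X\in\mathbb R^{n\times r}\}.\tag{1}
$$

Here $\mathcal I\cup\mathcal E=\{1,\dots,m\}$, and each

$$f_i(X)=\operatorname{Tr}(X^TA_iX)+2\operatorname{Tr}(B_i^TX)+c_i$$

is a *quadratic matrix (QM) function*. We call the symmetric $n\times n$ matrix $A_i$ its Hessian. Beck [4] showed that the semidefinite relaxation of a feasible problem (1) is tight if $m\le r$ and

$$
A_0+\sum_{i=1}^m\gamma_iA_i\succ0\quad\text{for some }\gamma\in\mathbb R^m\text{ with }\gamma_i\ge0,\ i\in\mathcal I.\tag{2}
$$

This theorem has since been strengthened to statements about images of QM mappings [5] and about the convex hull of the epigraph [12, 13]. We ask how far it can be strengthened toward two other properties of convex problems: that sublevel sets are connected, and that there is no *local nonglobal minimizer* (LNM).

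The number of LNMs is well understood for $m=r=1$. Martínez [10] proved that the trust region problem has at most one. For a general quadratic constraint under joint definiteness, Wang, Song, and Xia [14] found an example with two, and Ai, Zhang, and Yuan [2] proved that two is the maximum. Over the complex field there are none [14]. For $m<r$, the absence of LNMs is an instance of a principle of Burer and Monteiro [7], and we claim no novelty for it. Spurious minimizers of low-rank factorizations are constructed in [11]. Concerning sublevel sets, there is a general theory for systems of few quadratic inequalities [1, 3]. For $m=r$ it bounds the number of components by $(nr)^{O(r)}$.

We treat the borderline case $m=r$ for arbitrary $r$. Under condition (2) we prove the following.

* Every sublevel set has at most **two** components (Theorem 3.4). The number two is attained, and the bound fails with one more constraint.
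* If $A_0,\dots,A_r$ are simultaneously diagonalizable, then there are at most $n$ LNMs (Theorem 4.1).
* For every $r\ge2$, the bound $n$ is attained by a problem with diagonal Hessians and $r$ ellipsoidal constraints. With general Hessians there can be $n+\min\{n-1,r-2\}$ LNMs (Theorem 4.2).

Thus the dimension-free bounds of [2, 10] fail for every order $r\ge 2$, although strong duality persists. The dimension-free statement that holds for all orders is that, at any given level, at most one component is separated from the global minimizers. We do not determine the maximal number of LNMs for general Hessians.

Section 2 derives the basic properties of LNMs, without assuming a constraint qualification. Section 3 deals with sublevel sets, and section 4 with the number of LNMs. Section 5 gives an application to local search.

**Notation.** We write $\langle Y,Z\rangle=\operatorname{Tr}(Y^TZ)$ and $\|Z\|$ for the Frobenius norm. For a real or complex matrix or vector $Z$, we set $A[Z]=\operatorname{Tr}(Z^*AZ)$. With $G_i(X)=A_iX+B_i$,

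$$f_i(X+Z)=f_i(X)+2\langle G_i(X),Z\rangle+A_i[Z].$$

For $\lambda\in\mathbb R^m$ of arbitrary signs, $L_\lambda=f_0+\sum\lambda_if_i$ is the Lagrangian and $A(\lambda)$ is its Hessian. The set $\mathcal M$ consists of the points at which $f_1,\dots,f_m$ all vanish, so $L_\lambda=f_0$ on $\mathcal M$. The sublevel set $S(\alpha)$ consists of the feasible points with $f_0\le\alpha$. A real symmetric matrix is *Lorentzian* if it is nonsingular and has exactly one negative eigenvalue.

Condition (2) is assumed for problem (1) throughout. It makes every $S(\alpha)$ compact. Being semialgebraic, $S(\alpha)$ has finitely many components.

## 2. Local nonglobal minimizers.

### 2.1. Rank-one updates.

Our first lemma is a form of the rounding step behind the exactness theorems of [4, 12, 13].

**Lemma 2.1.** *Let $m\le r$, $X\in\mathbb R^{n\times r}$, and $v\in\mathbb R^n$. Suppose that $m<r$ or that $A_i[v]\neq0$ for some $i\ge1$. Then there is $w\in\mathbb R^r$ such that*

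$$f_i(X+vw^T)=f_i(X)+A_i[v]\quad(1\le i\le m),\qquad f_0(X+vw^T)\le f_0(X)+A_0[v].$$

*If $m<r$, one can take $\|w\|=1$.*

*Proof.* With $g_i=G_i(X)^Tv$ and $a_i=A_i[v]$,

$$f_i(X+vw^T)-f_i(X)-a_i=2g_i^Tw+a_i(\|w\|^2-1).$$

If $m<r$, take a unit vector $w$ orthogonal to $g_1,\dots,g_m$ with $g_0^Tw\le0$.

Otherwise take a nonzero $(p,q)\in\mathbb R^r\times\mathbb R$ with $2g_i^Tp+a_iq=0$ for $1\le i\le m$, and choose its sign so that $2g_0^Tp+a_0q\le0$. Since some $a_i$ with $i\ge1$ is nonzero, $p\ne0$. Set $w=\theta p$, where $\theta>0$ solves $\theta^2\|p\|^2-1=\theta q$. ∎

**Lemma 2.2.** *Suppose that $m\le r$ and that $X$ is an LNM. Then $m=r$, all constraints are active at $X$, and $G_1(X),\dots,G_r(X)$ are linearly independent.*

*Proof.* Delete the inactive constraints, after which $X$ is still an LNM. Suppose that now $m<r$, or that the $G_i(X)$ are dependent. Let $X'=X+D$ be feasible with $f_0(X')<f_0(X)$. Write $DD^T=\sum_kv_kv_k^T$ with all $v_k$ in $V=\operatorname{range}D$. For $0<t<1$ and $\eta=\sqrt{t(1-t)}$,

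$$f_i(X+tD)+\sum_kA_i[\eta v_k]=(1-t)f_i(X)+tf_i(X'),\qquad 0\le i\le m.$$

Starting from $X+tD$, we apply Lemma 2.1 successively to the vectors $\eta v_k$. The resulting point has constraint values $tf_i(X')$, so it is feasible, and its objective value is below $f_0(X)$. To reach a contradiction, it suffices to check that the lemma applies and that the vectors $w$ stay bounded as $t\downarrow0$.

This is clear if $m<r$. Otherwise let $\sum h_iG_i(X)=0$ with $h\ne0$, and put $F=\sum h_if_i$ and $E=\sum h_iA_i$. Then $F(X+Z)=E[Z]$.

If the form $E$ vanishes on $V$, then $F$ vanishes at $X'$ and at all the points being constructed. One constraint value is then determined by the other $r-1$, and we use Lemma 2.1 for those $r-1$ constraints only.

If $E$ does not vanish on $V$, we can arrange that $E[v_k]\ne0$ for every $k$. Indeed, write $DD^T=PP^T$ with $P$ of full column rank, and let the $v_k$ be the images under $P$ of a generic orthonormal basis. Lemma 2.1 then applies. Suppose inductively that the current point is $X+Z$ with $\|Z\|=O(\eta)$. The next vector $w$ satisfies

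$$2\eta\,v_k^TEZw+\eta^2E[v_k](\|w\|^2-1)=0 .$$

Hence $|\|w\|^2-1|=O(\|w\|)$, and $w$ is bounded. ∎

### 2.2. Multipliers.

Let $m=r$. By Lemma 2.2, an LNM $X$ lies in $\mathcal M$ and has a unique Lagrange multiplier $\lambda$. It satisfies $\lambda_i\ge0$ for $i\in\mathcal I$, and

$$L_\lambda(X+Z)=f_0(X)+A(\lambda)[Z].\tag{3}$$

Whenever $A(\mu)$ is nonsingular, let $X(\mu)$ be the stationary point of $L_\mu$ and put $d(\mu)=L_\mu(X(\mu))$. Then $\partial d/\partial\mu_i=f_i(X(\mu))$.

**Lemma 2.3.** *Let $m=r$, let $X$ be an LNM with multiplier $\lambda$, and let $A=A(\lambda)$.*

1. *If $v\in\mathbb R^n$ and $A[v]<0$, then the $r\times r$ matrix with rows $v^TG_i(X)$ is nonsingular.*
2. *$A$ is Lorentzian.*
3. *$\lambda$ is a local minimizer of $d$, and $d(\lambda)=f_0(X)$.*

*Proof.* 1. If $w\neq0$ were in the kernel of this matrix, then $vw^T$ would be tangent to $\mathcal M$ at $X$ with $A[vw^T]<0$. This violates the second-order necessary condition.

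2. If $A\succeq0$, then (3) makes $X$ a global minimizer. So $A$ has an eigenvector $v$ with $A[v]<0$. Suppose that it has another eigenvector $u\perp v$ with $A[u]\le0$. By part 1 and the implicit function theorem, for every small $y\in\mathbb R^r$ there is a small $w$ with $X+uy^T+vw^T\in\mathcal M$. The objective value there is

$$f_0(X)+A[u]\|y\|^2+A[v]\|w\|^2.$$

Local minimality forces $A[u]=0$ and $w=0$. Thus all the polynomials $y\mapsto f_i(X+uy^T)$, $0\le i\le r$, are constant. This contradicts the compactness of $S(f_0(X))$.

3. Let $\mu$ be close to $\lambda$, so that $A(\mu)[v]<0$. By the implicit function theorem there is a point $X(\mu)+vw^T\in\mathcal M$ close to $X$. Hence

$$f_0(X)\le f_0(X(\mu)+vw^T)=d(\mu)+A(\mu)[v]\|w\|^2\le d(\mu).\qquad∎$$

## 3. Sublevel sets of the QMP problem.

### 3.1. Comparison of two minimizers.

We need two standard facts of indefinite linear algebra; see [8].

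**Lemma 3.1.** *Let $A$ be Lorentzian.*

1. *Let $v,y\in\mathbb C^n$ with $v\ne0$, $A[v]\le0$, and $v^*y=0$. Then $A^{-1}[y]\ge0$, with equality only if $A^{-1}y$ is a multiple of $v$.*
2. *For every real symmetric $A'$ there are $\tau\in\mathbb C$ and $v\in\mathbb C^n$ such that*

$$A'v=\tau Av,\qquad v\neq0,\qquad A[v]\le0.\tag{4}$$

*Proof.* 1. The vector $x=A^{-1}y$ is $A$-orthogonal to $v$. If it is a multiple of $v$, then $A[x]=0$. Otherwise $A[x]>0$, since $A$ cannot be nonpositive on a two-dimensional subspace.

2. Take an eigenvector $v$ of $A^{-1}A'$. If $A[v]>0$, its $A$-orthogonal complement is invariant under $A^{-1}A'$. The Hermitian form $A$ is nondegenerate with one negative square on this complement, so we may use induction on the dimension. ∎

In the rest of this subsection, $m=r$, and $X\ne X'$ are LNMs with multipliers $\lambda,\lambda'$ and values

$$f_0(X)=\alpha,\qquad f_0(X')=\alpha-\Delta,\qquad\Delta\ge0.$$

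Put $D=X'-X$, $A=A(\lambda)$, and $A'=A(\lambda')$. Applying (3) at both points gives

$$A[D]=-\Delta,\qquad A'[D]=\Delta.\tag{5}$$

As in the secular function approach of [10], we study $d$ along a line. Let $\lambda_t=(1-t)\lambda+t\lambda'$ and $H_t=A(\lambda_t)$. By (3) and (5),

$$L_{\lambda_t}(X+Z)=\alpha+H_t[Z]-2t\langle A'D,Z\rangle.$$

Therefore, when $H_t$ is nonsingular,

$$X_t:=X(\lambda_t)=X+tH_t^{-1}A'D,\qquad d(\lambda_t)=\alpha-t^2H_t^{-1}[A'D].\tag{6}$$

Note that $X_0=X$ and $X_1=X'$.

**Lemma 3.2.** *Let $(\tau,v)$ be any pair satisfying (4).*

1. *If $\Delta>0$, then $\operatorname{Re}\tau<0$.*
2. *If $\Delta=0$, then $A[v]=0$, and $X$ and $X'$ are joined by a path in $S(\alpha)$.*

*Proof.* Lemma 2.3(3) and (6) give $A^{-1}[A'D]\le0$. The columns of $Y=(A'-\bar\tau A)D$ are orthogonal to $v$. By Lemma 3.1(1) and (5),

$$0\le A^{-1}[Y]=A^{-1}[A'D]-(2\operatorname{Re}\tau+|\tau|^2)\Delta.\tag{7}$$

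Since $A'$ is nonsingular, $\tau\ne0$, and part 1 follows.

Let $\Delta=0$ and $T=A^{-1}A'$. Now (7) gives $A^{-1}[Y]=0$, so the columns of $(T-\bar\tau I)D$ are multiples of $v$. Hence

$$(T-\tau I)(T-\bar\tau I)D=0.$$

The numbers $\langle D,AT^kD\rangle$, $k\ge0$, thus satisfy a linear recurrence of order two. The first two vanish by (5), so all of them do. For small $t$, expansion in a power series gives

$$H_t^{-1}[A'D]=\langle D,AT^2(I+t(T-I))^{-1}D\rangle=0.$$

So $d(\lambda_t)=d(\lambda)$ for small $t$. By Lemma 2.3(3), these $\lambda_t$ are also local minimizers of $d$. Hence $\nabla d(\lambda_t)=0$, which gives $X_t\in\mathcal M$ and $f_0(X_t)=\alpha$.

These are identities between rational functions of $t$, so they hold wherever $X_t$ is defined. Since $S(\alpha)$ is compact, $X_t$ has no real poles, and it provides the required path.

Finally, suppose that $A[v]<0$. Then $\tau$ is real. The columns of $(T-\tau I)D$ are multiples of $v$ and are $A$-orthogonal to $v$, so they vanish. Then

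$$X_t=X+\frac{t\tau}{1+t(\tau-1)}D$$

is unbounded on its domain, a contradiction. ∎

The next lemma is the main step. It says that at the level of a higher LNM, a lower one is already connected to better points.

**Lemma 3.3.** *If $\Delta>0$, then the component of $S(\alpha)$ containing $X'$ contains a point with objective value less than $f_0(X')$.*

*Proof. Step 1: An eigenpair.* We first find $\tau'$ and $v'\ne0$ with

$$A'v'=\tau'Av',\qquad\operatorname{Re}\tau'<0,\qquad A[v']\ge0.$$

Take $(\tau,v)$ as in (4). If $A[v]=0$, this pair will do, by Lemma 3.2.

Otherwise $\tau$ is real and negative, $v$ can be taken real, and $A'[v]>0$. The $A$-orthogonal complement of $v$ is also its $A'$-orthogonal complement. On this complement $A$ is positive definite and $A'$ has a negative direction. Minimizing $A'[x]/A[x]$ over it gives the required pair.

In either case, $\tau'$ is real if $A[v']\neq0$.

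*Step 2: An estimate for $d$ beyond $\lambda'$.* For $t\ge1$ put $\sigma=(t-1)/t\in[0,1)$ and $C=H_t/t=A'-\sigma A$. Then

$$Cv'=(\tau'-\sigma)Av'\ne0,\qquad C[v']\le0.$$

In particular, $H_t$ has a negative eigenvalue for every $t\ge1$.

Suppose that $H_t$ is Lorentzian, and let $N=C^{-1}[AD]$. The columns of

$$(A'-\bar\tau'A)D=CD+(\sigma-\bar\tau')AD$$

are orthogonal to $v'$. Lemma 3.1(1), applied to $C$, and (5) give

$$0\le(1-\sigma+2\operatorname{Re}\tau')\Delta+|\sigma-\tau'|^2N.$$

Since $|\sigma-\tau'|\ge\sigma$, it follows that

$$C^{-1}[A'D]=(1-\sigma)\Delta+\sigma^2N\ge\frac{2|\operatorname{Re}\tau'|\,\sigma^2\Delta}{|\sigma-\tau'|^2}.$$

By (6),

$$d(\lambda_t)\le\alpha-\kappa\frac{(t-1)^2}{t},\qquad\kappa=\frac{2|\operatorname{Re}\tau'|\Delta}{(1+|\tau'|)^2}>0.\tag{8}$$

*Step 3: A family of affine subspaces.* For a matrix $Z$ and a unit vector $v\in\mathbb R^n$, write

$$\Phi(Z,v)=\{Z+vw^T:w\in\mathbb R^r\}.$$

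We construct a continuous path of pairs $(Z,v)$ with three properties:

* it starts at a pair $(X',v)$ with $A'[v]<0$;
* $\Phi(Z,v)\cap\mathcal M\subseteq S(\alpha)$ along the path;
* $\Phi(Z,v)\cap\mathcal M=\emptyset$ at its end.

Let $t_*\in(1,\infty]$ be the first $t>1$ at which $H_t$ is singular. On $[1,t_*)$ the matrix $H_t$ is Lorentzian. Its smallest eigenvalue $\nu_t$ is negative and simple, and by Step 2 this remains true at $t_*$ if $t_*$ is finite. Choose a corresponding unit eigenvector $v_t$ continuously. On $\Phi(X_t,v_t)$ we have $L_{\lambda_t}\le d(\lambda_t)\le\alpha$, which gives the second property. For the third there are three cases.

(a) If $t_*=\infty$, then $d(\lambda_t)\to-\infty$ by (8). We stop when $d(\lambda_t)$ is below the optimal value of (1).

(b) Suppose that $t_*<\infty$ and that $X_t$ is unbounded as $t\uparrow t_*$. The component

$$v_t^T(X_t-X)=t\,v_t^TA'D/\nu_t$$

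is bounded. So the distance from $X$ to $\Phi(X_t,v_t)$ is unbounded, and we stop when this subspace misses $S(\alpha)$.

(c) Otherwise the rational function $X_t$ has a limit $X_*$ at $t_*$. This is a stationary point of $L_{\lambda_{t_*}}$ with value at most $\alpha$. Take $u\ne0$ in the kernel of $H_{t_*}$, so that $u\perp v_{t_*}$. Continue the path with the pairs $(X_*+\rho ue_1^T,v_{t_*})$, $\rho\ge0$. We have $L_{\lambda_{t_*}}\le\alpha$ on the corresponding subspaces, and they miss $S(\alpha)$ for large $\rho$.

*Step 4: A degree argument.* Reparametrize the path as $(Z_\theta,v_\theta)$, $0\le\theta\le1$. Let $K$ be the component of $S(\alpha)$ containing $X'$, and suppose that $X'$ minimizes $f_0$ on $K$. Choose a bounded open set $U\supset K$ with $\overline U\cap S(\alpha)=K$. Define

$$\Omega=\{(\theta,w):Z_\theta+v_\theta w^T\in U\},\qquad \Psi_\theta(w)=\big(f_i(Z_\theta+v_\theta w^T)\big)_{i=1}^r.$$

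The set $\Omega$ is bounded and relatively open in $[0,1]\times\mathbb R^r$. A zero of $\Psi$ on its relative boundary would give a point of $S(\alpha)\cap\partial U$, which is empty. By homotopy invariance with a varying domain [9], the Brouwer degree of $\Psi_\theta$ on the slice $\Omega_\theta$ does not depend on $\theta$. At $\theta=1$ there are no zeros, so the degree is $0$.

A zero $w\in\Omega_0$ of $\Psi_0$ gives a point of $K$ with value $f_0(X')+A'[v_0]\|w\|^2$. So $w=0$ is the only such zero. It is regular by Lemma 2.3(1), and the degree at $\theta=0$ is $\pm1$. This is a contradiction. ∎

### 3.2. The number of components.

**Theorem 3.4** (at most two components). *Suppose that (2) holds. If $m=r$, then every sublevel set of (1) has at most two connected components. If $m<r$, then every nonempty sublevel set is connected.*

*Proof.* We first reduce to the case of a unique global minimizer. Let $S(\beta)$ have $k\ge1$ components, and enclose them in pairwise disjoint open sets. By compactness these sets cover $S(\beta')$ for some $\beta'>\beta$. Let $X^*$ be a global minimizer, and add $\varepsilon\|X-X^*\|^2$ to $f_0$. Condition (2) is preserved, and $X^*$ becomes the only global minimizer. For small $\varepsilon>0$, the new sublevel set at $\beta'$ lies between $S(\beta)$ and $S(\beta')$. So it has at least $k$ components.

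Assume, then, that the global minimizer is unique. On every component of $S(\beta)$ not containing it, $f_0$ attains its minimum at an LNM. If $m<r$, Lemma 2.2 shows that there is no such component.

Suppose that $m=r$ and that there are two such components, with minimizers $X,X'$ and $f_0(X')\le f_0(X)\le\beta$. Equal values contradict Lemma 3.2(2), and unequal values contradict Lemma 3.3. ∎

**Corollary 3.5.** *Suppose that (2) holds and $m=r$, and let $X$ be a strict LNM. Then $S(f_0(X))\setminus\{X\}$ is connected. In particular, distinct strict LNMs have distinct objective values.*

*Proof.* The singleton $\{X\}$ is a component of $S(f_0(X))$. Another component contains a global minimizer, and there is no third. ∎

*Example 1.* Minimize $-\sum_jX_{1j}^2$ subject to $\|X\|^2=1$ and $X_{1j}=0$ for $2\le j\le r$. There are $r$ constraints and exactly two optimal points. So Theorem 3.4 is sharp for all $n$ and $r$.

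*Example 2.* We show that $m=r$ cannot be replaced by $m=r+1$. Let $X$ have rows $y_1,\dots,y_k,z$, where $k=n-1\ge2$, and minimize $t=\sum_j\|y_j\|^2$. In both instances below, the last constraint guarantees (2).

(a) Let $r\ge2$, and let $p_1,\dots,p_k\in\mathbb R^r$ be distinct unit vectors. Impose the $r+1$ constraints

$$z=\sum_j\|y_j\|^2p_j,\qquad t+\|z\|^2=2.$$

Since $\|z\|\le t$, the optimal value is $1$. On the optimal set, $z$ takes exactly the values $p_1,\dots,p_k$. So this set has at least $n-1$ components.

(b) Let $r=\binom k2$, and index the entries of $z$ by pairs $i<j$. Impose

$$z_{ij}=\langle y_i,y_j\rangle,\qquad t+\|z\|^2=k+r.$$

Then

$$\|z\|^2\le\sum_{i<j}\|y_i\|^2\|y_j\|^2\le rt^2/k^2.$$

Hence $t\ge k$, with equality exactly when the $y_j$ are unit vectors that agree up to sign. The vector $z$ then takes $2^{k-1}$ values, so the optimal set has at least $2^{n-2}$ components.

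## 4. The number of local nonglobal minimizers.

### 4.1. An upper bound.

The Hessians are *simultaneously diagonalizable* if $P^TA_iP$ is diagonal for all $0\le i\le m$ and some nonsingular $P$. In that case

$$\Gamma=\{\lambda\in\mathbb R^m:A(\lambda)\succeq0\}$$

is a polyhedron with at most $n$ facets.

**Theorem 4.1.** *Suppose that (2) holds, $m=r$, and the Hessians are simultaneously diagonalizable. Then the number of LNMs is at most the number of facets of $\Gamma$, and hence at most $n$.*

*Proof.* After the substitution $X\mapsto PX$, we have $A(\lambda)=\operatorname{diag}(a_1(\lambda),\dots,a_n(\lambda))$ with affine functions $a_j$. At the multiplier $\lambda$ of an LNM, exactly one $a_j$ is negative and the others are positive, by Lemma 2.3(2). The segment from $\lambda$ to the point $\gamma$ in (2) crosses $\{a_j=0\}$ at a point where all other entries are positive. So $a_j\ge0$ defines a facet of $\Gamma$, and no other index defines the same facet.

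Suppose that two distinct LNMs have the same index $j$. Then (4) holds with $v=e_j$ and $\tau=a_j(\lambda')/a_j(\lambda)>0$, and $A[v]<0$. This contradicts Lemma 3.2, whether $\Delta>0$ or $\Delta=0$. ∎

*Remark 4.1.* For $r=1$, condition (2) implies simultaneous diagonalizability and $\Gamma$ is an interval. We recover the bound of two from [2].

If every constraint is a ball, a sphere, or linear, then $A_1,\dots,A_r$ are multiples of $I$ and $\Gamma$ has at most one facet. So, under (2), the bound of one from [10] extends to problems of order $r$ with $r$ such constraints.

### 4.2. Lower bounds.

**Theorem 4.2.** *Let $n\ge1$ and $r\ge2$. Among problems (1) whose constraints are $r$ strictly convex inequalities with a strictly feasible point, there exist*

1. *a problem with diagonal Hessians and exactly $n$ LNMs, all of them strict;*
2. *a problem with at least $n+\min\{n-1,r-2\}$ strict LNMs.*

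We build these problems one row at a time. Corollary 3.5 suggests placing the new minimizers far above the old ones. It is convenient to work with equality constraints until the end.

Call a local minimizer of an equality constrained problem *nondegenerate* if the constraint gradients are independent and the Lagrangian has a positive definite second derivative on the tangent space. By the implicit function theorem, a nondegenerate minimizer persists under small changes of the data. The point and its multiplier vary continuously.

A problem $\min\{f_0(Y):F_1(Y)=\dots=F_r(Y)=0\}$ of order $r$ is called *$K$-admissible* if it has the following properties.

* Some linear combination of the $F_i$ is strictly convex.
* It has $K+1$ nondegenerate local minimizers, one of which has a smaller value than the other $K$.
* The $n\times n$ Lagrangian Hessians at these $K+1$ points are positive definite on a common hyperplane $u^\perp\subset\mathbb R^n$.

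Admissibility is preserved by invertible linear recombinations of the constraints and by substitutions $Y\mapsto PY$ with $P$ nonsingular. For $n=1$ and any $r$, the problem

$$\min\{y_1:\ \|y\|^2=1,\ y_2=\dots=y_r=0\}\tag{9}$$

is $1$-admissible.

**Lemma 4.3** (adding a row). *Consider a $K$-admissible problem with data $f_0,F_1,\dots,F_r$. Let $Q_1,\dots,Q_r$ be QM functions of $Y$ and one further row $z\in\mathbb R^r$. Suppose that*

1. *$Q_i(Y,0)$ is a nonzero multiple of $F_i(Y)$, and some combination of the $Q_i$ is strictly convex;*
2. *the problem $\min\{\|z\|^2:Q(Y,z)=0\}$ has $k$ nondegenerate local minimizers with $z\neq0$, at each of which the Lagrangian is strictly convex in $Y$.*

*Then $\min\{f_0(Y)+M\|z\|^2:Q(Y,z)=0\}$ is $(K+k)$-admissible for all large $M$.*

*Proof.* In the variables $Y$ and $\zeta=\sqrt M z$, the problem tends, as $M\to\infty$, to

$$\min\{f_0(Y)+\|\zeta\|^2:Q(Y,0)=0\}.$$

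So the $K+1$ old minimizers persist, and their values converge to the old values.

In the original variables, after division of the objective by $M$, the problem tends to the one in hypothesis 2. This yields $k$ further minimizers, whose values tend to $+\infty$.

For the common hyperplane take

$$\{(x,t)\in\mathbb R^n\times\mathbb R:u^Tx+M^{1/4}t=0\}.$$

In the first scaling it tends to $u^\perp\times\mathbb R$, and in the second to $\mathbb R^n\times\{0\}$. In both cases the limiting Lagrangian Hessians are positive definite on the limiting hyperplane. ∎

**Lemma 4.4.** *A $K$-admissible problem of size $n\times r$ with $r\ge2$ yields a $(K+1)$-admissible problem of size $(n+1)\times r$. If the old Hessians are diagonal, so are the new ones.*

*Proof.* We may assume that $F_1$ is strictly convex. It vanishes at a point where its gradient does not, so after scaling its minimum is $F_1(\hat Y)=-1$. For $s\ge0$ put

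$$Q_1=F_1(Y)+2z_1,\qquad Q_2=sF_2(Y)+\|z\|^2-2z_2,\qquad Q_i=sF_i(Y)+z_i\quad(3\le i\le r).$$

Let $s=0$. Near $Y=\hat Y$ and $z=(\tfrac12,1+\tfrac{\sqrt3}2,0,\dots,0)$, the Jacobian of $Q$ with respect to $z$ is nonsingular. Solving for $z$ gives

$$\|z\|^2=2+\sqrt{4-F_1(Y)^2}.$$

The right-hand side has a positive derivative with respect to $F_1$ at $F_1=-1$. So it has a nondegenerate local minimum at $\hat Y$. Since $\nabla F_1(\hat Y)=0$, the tangent space there is the whole $Y$-space. The Lagrangian is therefore strictly convex in $Y$.

These properties persist for small $s>0$, and $Q_1+Q_2$ is then strictly convex. Apply Lemma 4.3 with $k=1$. ∎

Coupling the new row to an old one produces two minimizers, at the cost of one more column.

**Lemma 4.5.** *A $K$-admissible problem of size $n\times r$ with $r\ge2$ yields a $(K+2)$-admissible problem of size $(n+1)\times(r+1)$.*

*Proof.* We may assume that $F_1$ has Hessian $I$ and that $u=e_1$. Extend $f_0,F_1,\dots,F_r$ to $r+1$ columns by appending a zero column to each linear coefficient. Add the constraint

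$$s\|Y\|^2-2Y_{1,r+1}=0.$$

For $s=0$ it confines the new column to $u^\perp$. So the extended problem is $K$-admissible for $s=0$, and hence for small $s>0$.

Put $W=sY$, and let $y\in\mathbb R^{r+1}$ be the first row of $W$. In the plane $\Pi=\operatorname{span}(e_1,e_{r+1})\subset\mathbb R^{r+1}$ take

$$q=e_{r+1},\qquad p=\tfrac34e_1,\qquad b=\tfrac15(4e_1+3e_{r+1}).$$

Then $p\perp q$, $b\perp q-p$, and $\|q-p\|=5/4$. For $0<\varepsilon\le1$ let

$$R(z)=\tfrac18\big(9\|\varepsilon z-b\|^2-1\big),$$

so that $R(0)=1$. Define

$$
\begin{aligned}
Q_1&=s^2F_1(W/s)-2\langle z,y-p\rangle+1-R(z),\\
Q_i&=s^3F_i(W/s)+z_i+\sqrt s\,\|z\|^2\qquad(2\le i\le r),\\
Q_{r+1}&=\|W-e_1q^T\|^2-R(z).
\end{aligned}
$$

At $z=0$ these are nonzero multiples of the constraints of the extended problem. As $s\downarrow0$, the Hessian of $Q_{r+1}+2Q_2/\sqrt s$ in $(W,z)$ tends to $\operatorname{diag}(I,2-9\varepsilon^2/8)\succ0$. Thus hypothesis 1 of Lemma 4.3 holds for small $s>0$.

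The coefficients of the $Q_i$ in $(W,z)$ extend continuously to $s=0$. It therefore suffices to verify hypothesis 2 with $k=2$ at $s=0$, for some $\varepsilon>0$.

At $s=0$ the constraints are equivalent, by a linear recombination, to

$$z\in\Pi,\qquad\langle z-q,y-p\rangle=0,\qquad\|W-e_1q^T\|^2=R(z).$$

For $z\ne q$, the second equation defines a hyperplane in the $W$-space. Let $V$ denote orthonormal coordinates on it, centered at the projection of $e_1q^T$. Locally these can be chosen smoothly in $z$. The last equation becomes

$$\|V\|^2=g(z):=R(z)-\frac{\langle z-q,q-p\rangle^2}{\|z-q\|^2}.$$

Suppose that $z_*\in\Pi\setminus\{q\}$ satisfies the following conditions, with gradients taken in $\Pi$:

$$
\begin{gathered}
g(z_*)=0,\qquad \nabla g(z_*)\text{ is a positive multiple of }z_*\neq0,\\
\|z\|^2\text{ has a positive second derivative along }\{g=0\}\text{ at }z_*.
\end{gathered}\tag{10}
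$$

Using $g$ as one of two local coordinates on $\Pi$ and substituting $g=\|V\|^2$, we see that $(V,z)=(0,z_*)$ is a nondegenerate minimizer of $\|z\|^2$. At this point, changing the entry $W_{12}$ is a tangent direction, because $e_2\perp\Pi$. The $W$-block of the Lagrangian Hessian is a multiple of $I$, so it is positive definite.

Conditions (10) persist, at a nearby point, under $C^2$-small perturbations of $g$. We exhibit two solutions as $\varepsilon\downarrow0$.

*First solution.* On compact sets avoiding $q$, the function $g$ converges with all its derivatives to

$$\frac{z_1(7z_1+24z_{r+1}-24)}{16\|z-q\|^2}.$$

The point of the line $7z_1+24z_{r+1}=24$ nearest to the origin is $\tfrac{24}{625}(7e_1+24e_{r+1})$. It has $z_1>0$, so it satisfies (10).

*Second solution.* Write $\varepsilon z=\zeta=(\tfrac43+\xi)b+\eta b^\perp$, where $b^\perp\in\Pi$ is a unit vector orthogonal to $b$. Near $\xi=\eta=0$, the function $g(\zeta/\varepsilon)$ converges with all its derivatives to

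$$\frac{6\xi+9\xi^2+9\eta^2}{8}-\frac{25\eta^2}{16\|\zeta\|^2}=\frac34\xi+\frac{63}{256}\eta^2+O(\xi^2+\eta^4).$$

On its zero set $\xi=-\tfrac{21}{64}\eta^2+O(\eta^4)$, and hence

$$\|\zeta\|^2=\tfrac{16}9+\tfrac18\eta^2+O(\eta^4).$$

So (10) holds at $\zeta=\tfrac43b$.

The two solutions have norms of order $1$ and $1/\varepsilon$, so they are distinct. Fix $\varepsilon$ small, then fix $s$ small, and apply Lemma 4.3. ∎

*Proof of Theorem 4.2.* For part 1, start from (9) of order $r$ and apply Lemma 4.4 a total of $n-1$ times. This gives an $n$-admissible problem with diagonal Hessians.

For part 2, let $k=\min\{n-1,r-2\}$ and start from (9) of order $r-k$. Apply Lemma 4.5 $k$ times, and then Lemma 4.4 $n-1-k$ times. This gives an $(n+k)$-admissible problem of size $n\times r$.

It remains to pass to inequalities. The strictly convex combinations of the constraints form a nonempty open subset of their span. So we may recombine the constraints to make all $F_i$ strictly convex. Replace $f_0$ by $f_0-\kappa\sum_iF_i$, with $\kappa$ so large that all multipliers at the selected minimizers become positive.

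These points now satisfy the second-order sufficient conditions for the constraints $F_i\le0$. They are strict local minimizers with unchanged values, and all except possibly the lowest are nonglobal. Independence of the gradients gives a strictly feasible point, and (2) holds because the constraints are strictly convex. In part 1, Theorem 4.1 shows that there are no further LNMs. ∎

*Remark 4.2.* For $r=2$, identify the columns of $X$ with the real and imaginary parts of a vector in $\mathbb C^n$. Theorem 4.2 then shows that a real-valued quadratic function on the intersection of two complex ellipsoids can have $n$ LNMs. This problem has no duality gap [6], and with a single constraint it has no LNM [14].

## 5. An application to local search.

Let $m=r$. An LNM can always be improved by an explicit rank-one update, which suggests the following scheme.

**Algorithm ESC.** Start from a feasible point.

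*Step 1.* Find a local minimizer $X$ whose value does not exceed the current one.

*Step 2.* If some constraint is inactive at $X$, or the constraint gradients are dependent, stop. Otherwise compute the multiplier $\lambda$, and stop if $A(\lambda)\succeq0$.

*Step 3.* Choose $v$ with $A(\lambda)[v]<0$. Solve the linear system

$$v^TG_i(X)g=A_i[v],\qquad 1\le i\le r,$$

for $g\in\mathbb R^r$. Move to $X-2vg^T/\|g\|^2$ and return to Step 1.

**Corollary 5.1.** *Suppose that (2) holds and $m=r$. Then Step 3 produces a feasible point with a strictly smaller value, and Algorithm ESC stops only at a global minimizer. If the Hessians are simultaneously diagonalizable, it stops after at most $n$ executions of Step 3.*

*Proof.* The stopping rules are justified by Lemma 2.2 and by (3).

The proof of Lemma 2.3(1) uses only local minimality and independence of the gradients, so the system in Step 3 is nonsingular. Since $A(\lambda)[v]<0<A(\gamma)[v]$, some $A_i[v]$ with $i\ge1$ is nonzero. Hence $g\neq0$. With $w=-2g/\|g\|^2$,

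$$f_i(X+vw^T)=2v^TG_i(X)w+A_i[v]\|w\|^2=0,\qquad1\le i\le r.$$

By (3), the objective decreases by $4|A(\lambda)[v]|/\|g\|^2$. Thus the executions of Step 3 start from distinct LNMs, and Theorem 4.1 bounds their number. ∎

The corollary counts local minimizations and makes no claim about their cost. Theorem 4.2(2) shows that the bound of $n$ LNMs needs the diagonalizability hypothesis when $n\ge2$ and $r\ge3$. We do not know whether the number of LNMs is at most $2n-1$, or even $O(n)$, without it.
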